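# Horizon-Free Reinforcement Learning for Linear Mixture MDPs with Square-Root Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For $d$-dimensional linear mixture Markov decision processes (MDPs) with total reward at most one, the best known worst-case regret over $K$ episodes is $\tilde O(d\sqrt K+d^2)$. The matching lower bound uses exponentially large MDPs, and the upper bound is vacuous for $K\le d^2$. We give a polynomial-time, horizon-free algorithm whose regret, for any sequence of initial states fixed in advance, is
$$\tilde O\Big(\sqrt{\min\{d,SA\}\,L\,\mathrm{Var}_K^*}+dL\Big),\qquad L=\min\{d,\log(2SA)\}.$$
Here $S$ and $A$ count states and actions, and the total variance $\mathrm{Var}_K^*$ may be replaced by $K$. For MDPs of polynomial size this is $\tilde O(\sqrt{dK}+d)$, which improves both terms of the known bound. For tabular MDPs it is $\tilde O(\sqrt{SAK}+S^2A)$. When $SA\ge d$, a lower bound shows that the rate is optimal up to logarithmic factors for every $K$. The main tool is an estimator whose confidence bounds avoid the usual factor $\sqrt d$, even though its own output determines which data are collected.

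## 1 Introduction

Does a long planning horizon make reinforcement learning (RL) harder than contextual bandits? Jiang and Agarwal (2018) posed this question for episodes with total reward at most one. An algorithm is called *horizon-free* if its regret depends at most polylogarithmically on the horizon $H$. For tabular MDPs, Zhang, Ji and Du (2021) gave an efficient horizon-free algorithm with regret $\tilde O(\sqrt{SAK}+S^2A)$.

For linear mixture MDPs, Zhou and Gu (2022) gave an efficient algorithm with regret $\tilde O(d\sqrt K+d^2)$. Zhao et al. (2023) refined this to $\tilde O(d\sqrt{\mathrm{Var}_K^*}+d^2)$, which is the best bound we know of. The $\Omega(d\sqrt K)$ lower bound of Zhou and Gu uses $2^{d-1}$ actions, whereas linear bandits with polynomially many actions have regret $\tilde O(\sqrt{dK})$. Zhou and Gu also note that their bound is loose for tabular MDPs, and they leave open the design of an algorithm that is near-optimal for both classes. This leads to our question:

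> *Can horizon-free RL in linear mixture MDPs attain the $\sqrt{dK}$ rate of finite-armed linear bandits, without first spending $d^2$ episodes?*

We show that it can. Our contributions are as follows.

- We construct an estimator with confidence radius $\tilde O(\sqrt L)$, in place of $\tilde O(\sqrt d)$, in every direction that the planner uses (Theorem 4.1).
- We build on it an algorithm, HF-UCRL-CHAIN, with the regret stated in the abstract (Theorem 5.1). Compared with Zhao et al. (2023), the leading term gains a factor of at least $\sqrt{d/L}$ and the additive term gains a factor $d/L$, up to logarithms. With tabular features we recover $\tilde O(\sqrt{SAK}+S^2A)$, which answers the question of Zhou and Gu.
- We prove a lower bound that matches our upper bound for all $K$ when $SA\ge d$ (Theorem 5.4).

**Table 1.** Horizon-free regret bounds. The gain from $L<d$ requires oblivious initial states.

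| Algorithm | Regret | Model |
|---|---|---|
| MVP (Zhang, Ji and Du, 2021) | $\tilde O(\sqrt{SAK}+S^2A)$ | Tabular |
| VARLin2 (Kim et al., 2022; inefficient) | $\tilde O(d\sqrt K+d^2)$ | Linear mixture |
| HF-UCRL-VTR$^+$ (Zhou and Gu, 2022) | $\tilde O(d\sqrt K+d^2)$ | Linear mixture |
| UCRL-AVE (Zhao et al., 2023) | $\tilde O(d\sqrt{\mathrm{Var}_K^*}+d^2)$ | Linear mixture |
| **HF-UCRL-CHAIN** (Theorem 5.1) | $\tilde O(\sqrt{\min\{d,SA\}L\,\mathrm{Var}_K^*}+dL)$ | Linear mixture |
| **Lower bound** (Theorem 5.4) | $\tilde\Omega(\min\{K,\sqrt{\min\{d,SA\}LK}\})$ | Linear mixture |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_F^2=v^\top Fv$ for positive semidefinite $F$. Clipping to $[0,1]$ is written $[\cdot]_{[0,1]}$. The symbols $O$ and $\Omega$ hide absolute constants. A tilde also hides polylogarithmic factors in $d,B,K,H,1/\delta$, but not in $S$ or $A$.

## 2 Related Work

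**Linear bandits with finitely many arms.** Auer (2002) and Chu et al. (2011) obtain $\tilde O(\sqrt{dK})$ regret for oblivious contexts. They split the data so that each estimator's design is independent of its noise. Without such independence, the error in a single direction can be larger by a factor $\sqrt d$ (Lattimore, 2023). Jin (2026) studies adaptively chosen action sets. In an MDP the learner needs its current estimate in order to reach new features, so this splitting does not apply directly.

**Horizon-free RL.** Wang et al. (2020) gave the first tabular guarantee with polylogarithmic dependence on $H$. Zhou et al. (2026) obtain $\tilde O(\sqrt{SAK}+S^8A^3)$ with no dependence on $H$. For linear mixture MDPs (Ayoub et al., 2020), the first horizon-free bound is due to Zhang, Yang, Ji and Du (2021), and Table 1 lists later improvements. We adapt the variance- and uncertainty-aware weights of Zhou and Gu (2022). Like Li, Zhao and Zhou (2024), we regress on all next states.

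**Adaptive data analysis.** We borrow three ideas from this area. A public hypothesis is corrected only when hidden data contradict it (Hardt and Rothblum, 2010). A holdout set stays useful if the information released about it has a short description (Dwork et al., 2015; Blum and Hardt, 2015). Selection bias can be bounded by information (Russo and Zou, 2016). Our corrections are perceptron steps, counted by the classical squared-distance argument.

## 3 Preliminaries

**Episodic MDP.** We consider a time-homogeneous MDP with a countable state space of size $S\le\infty$, a finite action space of size $A$, horizon $H$, a known deterministic reward $r\in[0,1]$, and an unknown kernel $P$. We abbreviate $(s,a)$ to $x$. For bounded $f$, let $Pf(x)$ and $\mathbb Vf(x)$ be the mean and variance of $f$ under $P(\cdot|x)$.

**Value function and regret.** Let $V_h^\pi,V_h^*,Q_h^*$ be the usual value functions, equal to zero at stage $H+1$. Episode $k$ starts at $s_1^k$ and follows a policy $\pi^k$. Define
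$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big],\qquad \mathrm{Var}_K^*=\sum_{k=1}^K\sum_{h=1}^H\mathbb VV_{h+1}^*(x_h^k).$$
The initial states are *oblivious* if their sequence is fixed before learning begins. The learner need not know the sequence. By conditioning, this covers i.i.d. initial states.

We use the two model assumptions of Zhou and Gu (2022).

**Assumption 3.1 (Bounded total reward).** From any state and under any policy, $\sum_{h=1}^Hr(x_h)\le1$ almost surely. In particular, $Q_h^*\in[0,1]$.

**Assumption 3.2 (Linear mixture MDP).** We have $P(s'|x)=\langle\phi(s'|x),\theta^*\rangle$ for known features in $\mathbb R^d$, with $\|\theta^*\|_2\le B$. The vectors $\phi_f(x)=\sum_{s'}\phi(s'|x)f(s')$ have norm at most $1$ for all $[0,1]$-valued $f$.

It follows that $B\ge1$. Applying the assumption to the positive and negative parts of each coordinate also gives
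$$\sum_{s'}\|\phi(s'|x)\|_2\le2d.\tag{3.1}$$
Next states with zero feature vector are omitted from all sums.

## 4 Pointwise Confidence Bounds from Adaptively Collected Episodes

Fix $\delta\in(0,1)$ and set
$$\iota=\log\frac{10dBKH}{\delta},\qquad \ell=\min\{2\log(SA)+20\iota,\ d\iota\},\qquad J=\lceil30\iota\rceil,$$
$$\epsilon=\frac1{100\iota},\qquad\eta=\frac\epsilon J,\qquad\rho=\frac{\eta^2}{10^7J\ell},\qquad\lambda=\frac\rho{B^2}.$$
Call the model *large* if $\ell=d\iota$, and *moderate* otherwise. A moderate model has finitely many states.

**Copies and widths.** We keep $J$ copies $(\theta^i,\Lambda^i)$ of an estimator, initialized to $(0,\lambda I)$. Each episode updates one copy. Write $\Delta^i=\theta^i-\theta^*$, and define a width and a seminorm by
$$\omega(z)^2=\sum_{i=1}^J\|z\|^2_{(\Lambda^i)^{-1}},\qquad |v|_\omega=\sup_{x,s'}\frac{|\langle\phi(s'|x),v\rangle|}{\omega(s'|x)},$$
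where $\omega(s'|x)=\omega(\phi(s'|x))$. By Cauchy–Schwarz, $|v|_\omega\le\|v\|_{\Lambda^i}$ for every $i$.

**Weighted statistics.** Given an estimate $\theta$, put
$$q(s'|x)=\max\{\langle\phi(s'|x),\theta\rangle,\ \omega(s'|x)\},\qquad \hat P(s'|x)=\frac{q(s'|x)}{\sum_{s''}q(s''|x)},$$
$$M(x)=\sum_{s'}\frac{\phi(s'|x)\phi(s'|x)^\top}{q(s'|x)},\qquad u(x)=\sum_{s'}\frac{\omega(s'|x)^2}{q(s'|x)}.$$
A transition is *heavy* if $\langle\phi(s'|x),\theta\rangle\ge\omega(s'|x)$, and *light* otherwise. Let $\bar u(x)$ be $u(x)$ rounded up to a positive multiple of $\epsilon^2/(KH)$.

Along a trajectory, set $w_h=0$ if a light transition occurred before stage $h$. Otherwise let $w_h$ be the largest number in $[0,1]$ with $\sum_{l\le h}w_l\bar u(x_l)\le\epsilon^2$. The trajectory yields
$$G=\rho\sum_hw_hM(x_h),\qquad y=\rho\sum_hw_h\frac{\phi(s_{h+1}|x_h)}{q(s_{h+1}|x_h)}.$$
For the episode's policy and initial state, let $\mu(x)$ and $\hat\mu(x)$ be the expectations of $\sum_hw_h\mathbf 1\{x_h=x\}$ under $P$ and $\hat P$, respectively. Set
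$$\bar G=\rho\sum_x\mu(x)M(x),\qquad\hat G=\rho\sum_x\hat\mu(x)M(x).$$
The learner can compute $\hat G$ without looking at the trajectory.

**Links.** For $j\in[J-1]$, link $j$ joins copies $j$ and $j+1$. It stores guesses $\alpha^j$ and $\beta^j$ of the errors $\Delta^j$ and $\Delta^{j+1}$, both initially zero. Its discrepancy is
$$D^j=(\theta^j-\alpha^j)-(\theta^{j+1}-\beta^j).$$
The guesses *attached to copy $i$* are $\alpha^i$ and $\beta^{i-1}$, whenever these exist. To update copy $i$, set $\Lambda'=\Lambda^i+\hat G/2$ and then
$$\theta^i\leftarrow\theta^i+\Lambda'^{-1}(y-G\theta^i),\qquad g\leftarrow\Lambda'^{-1}\Lambda^ig\ \text{ for each attached guess }g,\qquad\Lambda^i\leftarrow\Lambda'.\tag{4.1}$$

A *planner* is a deterministic map from $(\theta,\Lambda^1,\dots,\Lambda^J)$ to a policy and a list of query vectors. The list must be closed under negation, contain every $\phi(s'|x)$, and have length at most $2SA(S+H)$.

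---

**Algorithm 1: RECONCILE**

1. If the model is large, return $\theta^1$.
2. Repeat the following *check* until it makes no repair.
   - Set $\theta=\theta^1-\sum_j(\alpha^j-\beta^j)$ and obtain the planner's queries.
   - If $\langle z,D^j\rangle>\eta\,\omega(z)$ for some link $j$ and query $z$, take the largest such $j$ and then the first such $z$. *Repair* that link by
$$\alpha^j\leftarrow\alpha^j+\frac{\eta(\Lambda^j)^{-1}z}{\omega(z)},\qquad\beta^j\leftarrow\beta^j-\frac{\eta(\Lambda^{j+1})^{-1}z}{\omega(z)}.$$
3. For all $i$, compute $c^i=\sum_{j\ge i}(\alpha^j-\beta^j)$ and $v^i=\arg\min\{\|v\|_{\Lambda^i}:|v-c^i|_\omega\le\epsilon\}$.
4. For all $i$, subtract $v^i$ from $\theta^i$ and from its attached guesses. Project those guesses onto $\{|v|_\omega\le1\}$ in the norm $\|\cdot\|_{\Lambda^i}$.
5. Return the vector $\theta$ from the last check.

---

In episode $k$, the learner obtains $\theta_k$ from RECONCILE and plays the planner's policy for $\theta_k$. It forms $G,y,\hat G$ using $\theta_k$, and applies (4.1) to an independent, uniformly drawn copy $i_k$.

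Call the episode *regular* if, when it is played,
$$|\langle z,\theta_k-\theta^*\rangle|\le\epsilon\,\omega(z)\ \text{ for all queries }z\text{ at }\theta_k,\qquad |\Delta^i|_\omega\le1\ \text{ for all }i.$$

**Theorem 4.1.** Suppose that the initial states are oblivious or that the model is large. For any planner, with probability at least $1-3\delta$, all episodes are regular and there are at most $n_0=6JK^2/\eta^2$ checks.

**Remark 4.2.** The data enter $\Lambda^i$ with a factor $\rho$. In the usual normalization, the confidence radius is therefore $\tilde O(\rho^{-1/2})=\tilde O(\sqrt L)$.

### 4.1 Proof sketch

The returned estimate equals $\theta^J+\sum_jD^j$, and the discrepancies are small on all queries. It thus suffices to show that copy $J$ is accurate.

Copies beyond $j$ influence the learner only through repairs of links $j,\dots,J-1$. If there are $m_j$ such repairs, they can be described in $O(m_j\ell)$ bits. Condition on this description and on the data of copies $1,\dots,j$. The conditional means of the remaining errors can then gain only $O(\rho m_j\ell)$ in squared norm. Each repair of a later link consumes $\eta^2$ of this amount, and our choice of $\rho$ gives $m_{j+1}\le m_j/2$.

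Hence the last link is never repaired. Copy $J$ then has no influence on the data collected, and a union bound over the queries proves its accuracy. Appendix A gives the full proof.

## 5 Horizon-Free RL for Linear Mixture MDPs

For bounded $f$, define the centered feature $\psi_f(x)=\phi_{f-\hat Pf(x)}(x)$. It is linear in $f$, and
$$Pf(x)=\hat Pf(x)+\langle\psi_f(x),\theta^*\rangle.\tag{5.1}$$
Our planner starts from $V_{H+1}=0$ and computes
$$Q_h(x)=\Big[r(x)+\hat PV_{h+1}(x)+\langle\psi_{V_{h+1}}(x),\theta\rangle+\omega\big(\psi_{V_{h+1}}(x)\big)\Big]_{[0,1]},\qquad V_h(s)=\max_aQ_h(s,a).\tag{5.2}$$
It returns the greedy policy, with fixed tie-breaking, and the queries $\pm\phi(s'|x)$ and $\pm\psi_{V_{h+1}}(x)$ for all $x,s',h$.

---

**Algorithm 2: HF-UCRL-CHAIN**

For $k=1,\dots,K$:

1. Run RECONCILE with the planner (5.2) to obtain $\theta_k$ and its policy $\pi^k$.
2. Receive $s_1^k$ and compute $\hat G_k$.
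3. Play $\pi^k$ and form $G_k,y_k$.
4. Draw $i_k$ uniformly from $[J]$ and update that copy by (4.1).

---

**Computational complexity.** Let $S$ be finite. A check takes $\tilde O(HS^2Ad^2+d^3)$ arithmetic operations, and Theorem 4.1 bounds the number of checks by $\tilde O(K^2)$. The measure $\hat\mu$ is computed by dynamic programming over the state and the sum $\sum_lw_l\bar u(x_l)$, which takes at most $KH+1$ values. Each episode also requires $O(J)$ convex quadratic programs with $d$ variables and $2S^2A$ linear constraints. The total time is therefore polynomial in $d,S,A,H,K,\iota$ with high probability.

**Theorem 5.1.** Let Assumptions 3.1 and 3.2 hold, and let the initial states be oblivious. With probability at least $1-6\delta$, Algorithm 2 satisfies
$$\mathrm{Regret}(K)=O\Big(\iota^4\sqrt{\min\{d,SA\}\,\ell\,\min\{K,\mathrm{Var}_K^*\}}+d\,\ell\,\iota^{10}\Big),$$
where $\ell=O(L\iota)$. If the algorithm is run with $\ell=d\iota$, the bound with that value of $\ell$ also holds for adaptively chosen initial states.

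**Remark 5.2.** Up to logarithmic factors, Theorem 5.1 contains the regret bounds of Zhou and Gu (2022) and Zhao et al. (2023). If $SA$ is polynomial in $d,K,H$, it gives $\tilde O(\sqrt{d\,\mathrm{Var}_K^*}+d)$. A tabular MDP has $d=S^2A$, $\phi(s'|s,a)=e_{s,a,s'}/\sqrt S$ and $B=S\sqrt A$, so the bound becomes $\tilde O(\sqrt{SA\,\mathrm{Var}_K^*}+S^2A)$.

**Remark 5.3.** Our logarithmic factors are larger than those of Zhou and Gu. Our running time is polynomial in $S$, whereas theirs is stated in terms of an oracle for $\phi_f$.

The next theorem shows that the rate is nearly optimal.

**Theorem 5.4.** Let $d,S\ge3$ and $A\ge2$ be integers, and let $H\ge2+\log_2S$. For every $K$ and every algorithm, there is an MDP satisfying Assumptions 3.1 and 3.2, with $B=2$ and a fixed initial state, on which
$$\mathbb E\,\mathrm{Regret}(K)=\Omega\Big(\min\Big\{K,\sqrt{\min\{d,SA\}\,LK/\log d}\Big\}\Big).$$

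**Remark 5.5.** Regret never exceeds $K$, and $\min\{K,dL\}\le\sqrt{dLK}$. Under the conditions of Theorem 5.4 with $SA\ge d$, the minimax regret is therefore $\tilde\Theta(\min\{K,\sqrt{dLK}\})$ for every $K$.

## 6 Conclusion

With oblivious initial states, one factor of $d$ in the horizon-free complexity of linear mixture MDPs can be replaced by $\log(SA)$, in both the leading and the additive term. The resulting algorithm also attains the tabular rate of MVP. It remains open whether the same guarantee is possible without enumerating the states.

## Appendix A. Proof of the Main Result in Section 4

We use the following consequences of $e^\iota\ge10dBKH/\delta$, $\iota\le e^\iota$ and $J\le31\iota$:
$$2J\le e^{3\iota},\qquad n_0\le e^{15\iota}<2^{J-2},\qquad1/\rho\le e^{22\iota}.\tag{A.1}$$
We write $\langle\mu,f\rangle=\sum_x\mu(x)f(x)$. A subscript $k$ denotes the value of a quantity when episode $k$ is played.

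### A.1 A single episode

**Lemma A.1.** For $F\in\{G,\bar G,\hat G\}$, every copy $i$ and every vector $v$,
$$\sum_{i'}\operatorname{tr}((\Lambda^{i'})^{-1}F)\le\rho,\qquad\|v\|_F^2\le\rho|v|_\omega^2,\qquad\|Fv\|^2_{(\Lambda^i)^{-1}}\le\operatorname{tr}((\Lambda^i)^{-1}F)\,\|v\|_F^2.$$
In particular $F\preceq\rho\Lambda^i$. Moreover,
$$\sum_{k:i_k=i}\operatorname{tr}((\Lambda_k^i)^{-1}\hat G_k)\le100d\iota.$$

*Proof.* The first two claims follow from
$$\sum_i\operatorname{tr}((\Lambda^i)^{-1}M(x))=u(x),\qquad v^\top M(x)v\le|v|_\omega^2u(x),\qquad\sum_hw_hu(x_h)\le1.$$
The third holds because the largest eigenvalue of a positive semidefinite matrix is at most its trace.

Since $q\ge\|\phi\|_2/\|\Lambda^i\|^{1/2}$, (3.1) gives $\|M(x)\|\le2d\|\Lambda^i\|^{1/2}$. An update therefore increases $\|\Lambda^i\|^{1/2}$ by at most $dH$. By (A.1), $\log\det\Lambda^i$ increases in total by at most $2d\log(1+dKH/\sqrt\lambda)\le24d\iota$. An update with trace $t\le1$ increases it by at least $\log(1+t/2)\ge t/4$. ∎

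In a regular episode, $|\langle\phi,\theta_k\rangle-P|\le\epsilon\,\omega(s'|x)$. Heavy transitions thus satisfy $|q-P|\le\epsilon\,\omega(s'|x)\le\epsilon q$. Light transitions satisfy $q=\omega(s'|x)$ and $0\le P\le(1+\epsilon)q$. At every $x$, it follows that
$$|q-P|\le\omega(s'|x),\qquad P\le2q,\qquad\sum_{\text{light }s'}q\le u,\qquad\sum_{s'}qg^2\le2Pg^2+u\ \text{ if }|g|\le1.\tag{A.2}$$

**Lemma A.2.** Consider a regular episode and a function $f\ge0$ with $\sum_hw_hf(x_h)\le f_0$ on every trajectory. Then
$$\langle\mu,f\rangle\le2\langle\hat\mu,f\rangle+f_0e^{-\iota},\qquad\langle\hat\mu,f\rangle\le2\langle\mu,f\rangle+f_0e^{-\iota}.$$
In particular, for all $v$,
$$\|v\|_{\bar G}^2\le2\|v\|_{\hat G}^2+\rho|v|_\omega^2/K,\qquad\|v\|_{\hat G}^2\le2\|v\|_{\bar G}^2+\rho|v|_\omega^2/K.\tag{A.3}$$

*Proof.* Fix $x$ with $u\le\epsilon^2$, and let $Z=\sum_{s'}q$. By (A.2) and Cauchy–Schwarz, $|Z-1|\le\sqrt{uZ}$, so $|Z-1|\le2\epsilon$. On heavy transitions, both $P/\hat P$ and $\hat P/P$ are therefore within $4\epsilon$ of $1$. Both kernels give mass at most $2u$ to light transitions. Also,
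$$\sum_{s'}\frac{(P-\hat P)^2}{\hat P}=Z\sum_{s'}\frac{(P-q)^2}q-(Z-1)^2\le2u.$$

Let $(P_1,P_2)$ be either ordering of $(P,\hat P)$, and put $R=(P_1/P_2-1)\mathbf 1\{\text{heavy}\}$. The preceding bounds give $|R|\le4\epsilon$, $\mathbb E_1R^2\le4u$, and
$$\mathbb E_1R=\sum_{\rm heavy}\frac{(P_1-P_2)^2}{P_2}+P_1(\text{heavy})-P_2(\text{heavy})\le5u.$$
By Lemma C.1, $\exp\big(\sum_l[R_l/(4\epsilon)-u(x_l)/\epsilon^2]\big)$ is a supermartingale under $P_1$, where the sum runs over stages with $u(x_l)\le\epsilon^2$.

If $w_h>0$, all earlier transitions are heavy and $\sum_{l<h}u(x_l)\le\epsilon^2$. The likelihood ratio of this prefix is $\mathcal L_h=\prod_{l<h}(1+R_l)$. If $\mathcal L_h>2$, the supermartingale exceeds $\exp(\log2/(4\epsilon)-1)\ge e^\iota$. By Ville's inequality, this happens for some $h$ with $P_1$-probability at most $e^{-\iota}$. Changing measure on the other prefixes gives
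$$\mathbb E_1\sum_hw_hf(x_h)\le2\,\mathbb E_2\sum_hw_hf(x_h)+f_0e^{-\iota}.$$
For (A.3), take $f(x)=\rho\,v^\top M(x)v$. ∎

For the copy being updated, drop the superscript and define
$$\xi=y-G\theta^*,\qquad\zeta=\xi-(G-\bar G)\Delta.$$
The update (4.1) then reads
$$\Delta'=\Delta+\Lambda'^{-1}(\zeta-\bar G\Delta).\tag{A.4}$$

**Lemma A.3.** In a regular episode, conditionally on the past, the initial state and $i_k$:

(a) For every $g$ with $|g|_\omega\le2$,
$$\mathbb E\exp\Big(\frac{\langle g,\zeta\rangle-\|g\|_{\bar G}^2/16}{200\rho}\Big)\le1.$$

(b) With probability at least $1-\delta/K$, $\|\xi\|_{\Lambda^{-1}}\le\sqrt\rho$. This inequality implies $\|\zeta\|_{\Lambda^{-1}}\le2\sqrt\rho$.

(c) $\mathbb E\|\zeta\|_{\Lambda^{-1}}^2\le6\rho\operatorname{tr}(\Lambda^{-1}\bar G)$.

*Proof.* The weight $w_h$ is determined before $s_{h+1}$ is drawn, and $\sum_{s'}P\phi/q=M\theta^*$. Thus $\xi$ is a sum of martingale differences over $h$.

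(a) Put $t=1/(200\rho)$. The differences of $\langle g,\xi\rangle$ are bounded by $4\rho$. Since $P\le2q$, their conditional variances sum to at most $2\rho\|g\|_G^2$. Lemma C.1 gives $\mathbb Ee^{2U}\le1$ for
$$U=t\langle g,\xi\rangle-4t^2\rho\|g\|_G^2.$$
Let $Y=t\,g^\top G(4t\rho g-\Delta)$. By Cauchy–Schwarz and Lemma A.1, $|Y|\le4t\rho$ and $Y^2\le4t^2\rho\|g\|_G^2$. Hence $\mathbb Ee^{2(Y-\mathbb EY)}\le\exp(16t^2\rho\|g\|_{\bar G}^2)$. Now
$$t\langle g,\zeta\rangle=U+(Y-\mathbb EY)+4t^2\rho\|g\|_{\bar G}^2.$$
Cauchy–Schwarz gives $\mathbb Ee^{t\langle g,\zeta\rangle}\le\exp(12t^2\rho\|g\|_{\bar G}^2)$, and $12t\rho\le1/16$.

(b) The differences of $\Lambda^{-1/2}\xi$ have norm at most $2\rho$. Their conditional second moments sum to at most $2\rho\operatorname{tr}(\Lambda^{-1}G)\le2\rho^2$. By Lemma C.2, the failure probability is at most $(d+1)e^{-1/(6\sqrt\rho)}\le\delta/K$. By Lemma A.1, both $G\Delta$ and $\bar G\Delta$ have $\Lambda^{-1}$-norm at most $\rho$.

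(c) The same computation gives $\mathbb E\|\xi\|_{\Lambda^{-1}}^2\le2\rho\operatorname{tr}(\Lambda^{-1}\bar G)$. Lemma A.1 gives $\mathbb E\|(G-\bar G)\Delta\|_{\Lambda^{-1}}^2\le\mathbb E\|G\Delta\|_{\Lambda^{-1}}^2\le\rho\operatorname{tr}(\Lambda^{-1}\bar G)$. ∎

The next lemma is deterministic. We will apply it both to errors and to their conditional means.

**Lemma A.4.** Take $\Lambda,\Lambda',\bar G,\hat G$ from a regular episode. Let $\Delta,\alpha,\zeta$ be any vectors with $|\Delta|_\omega,|\alpha|_\omega\le1$. Define $\Delta'$ by (A.4), and set $e=\Delta-\alpha$ and $e'=\Delta'-\Lambda'^{-1}\Lambda\alpha$. Then
$$\|\Delta'\|_{\Lambda'}^2-\|\Delta\|_\Lambda^2\le-\tfrac12\|\Delta\|_{\bar G}^2+2\langle\Delta,\zeta\rangle+3\|\zeta\|_{\Lambda^{-1}}^2+\rho/K,\tag{A.5}$$
$$\|e'\|_{\Lambda'}^2-\|e\|_\Lambda^2\le-\tfrac18\|e\|_{\bar G}^2+2\langle e,\zeta\rangle+3\|\zeta\|_{\Lambda^{-1}}^2+41\|\Delta\|_{\bar G}^2+6\rho/K.\tag{A.6}$$

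*Proof.* Write $E=\|e\|_{\hat G}^2$, $F=\|\Delta\|_{\bar G}^2$ and $\sigma=\rho/K$. We have $e'=e+\Lambda'^{-1}(\zeta-\bar G\Delta+\hat G\alpha/2)$. Expanding the square and using Lemma A.1,
$$\|e'\|_{\Lambda'}^2-\|e\|_\Lambda^2\le2\langle e,\zeta\rangle+3\|\zeta\|_{\Lambda^{-1}}^2+\Big[\tfrac12E-2e^\top\bar G\Delta+e^\top\hat G\alpha+3\rho F+\rho\|\alpha\|_{\hat G}^2\Big].$$
If $\alpha=0$, then $E\le2F+\sigma$ by (A.3), and (A.5) follows.

In general, $\alpha=\Delta-e$, and (A.3) gives
$$e^\top\hat G\alpha\le-E+\tfrac1{16}E+4(2F+\sigma),$$
$$2|e^\top\bar G\Delta|\le\tfrac1{32}(2E+4\sigma)+32F,\qquad\|\alpha\|_{\hat G}^2\le2(E+2F+\sigma).$$
The bracket is therefore at most $-E/4+41F+5\sigma$. Since $\|e\|_{\bar G}^2\le2E+4\sigma$, (A.6) follows. ∎

### A.2 Counting repairs

In this subsection the model is moderate and the initial states are oblivious. The run is *clean before check $n$* if both of the following hold:

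1. At every earlier check, $\langle z,\Delta^J\rangle\le\eta\,\omega(z)$ for all queries $z$.
2. Every episode completed before check $n$ satisfies $\|\xi\|_{\Lambda^{-1}}\le\sqrt\rho$.

Suppose the inequality in condition 1 holds at the last check of an episode. At that check,
$$\Delta^i-c^i=\Delta^J+\sum_{j\ge i}D^j,\qquad\text{so}\qquad|\langle z,\Delta^i-c^i\rangle|\le\epsilon\,\omega(z)\ \text{ for all queries }z.\tag{A.7}$$
For $i=1$ this is the accuracy required of $\theta_k$. After step 4 of RECONCILE we have $|\Delta^i|_\omega\le2\epsilon$ for all $i$. Thus the episode is regular.

Define the *energy* of link $j$ by
$$\mathcal E^j=\|\Delta^j-\alpha^j\|_{\Lambda^j}^2+\|\Delta^{j+1}-\beta^j\|_{\Lambda^{j+1}}^2.$$
We need two facts.

**(F1)** A repair of link $j$ changes $\mathcal E^j$ by at most $-2\eta\langle z,D^j\rangle/\omega(z)+\eta^2\le-\eta^2$. It changes no other energy and no $\Delta^i$. In particular, RECONCILE always terminates.

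**(F2)** Under (A.7), step 4 increases neither $\|\Delta^i\|_{\Lambda^i}$ nor any energy. Indeed, $v^i$ is the minimum-norm point of a convex set containing $\Delta^i$, so $\|\Delta^i-v^i\|_{\Lambda^i}\le\|\Delta^i\|_{\Lambda^i}$. The common shift preserves the energies. Each guess is then projected onto a convex set containing the new $\Delta^i$.

**Lemma A.5.** If check $n$ takes place and the run is clean before it, then $n\le n_0$.

*Proof.* An update changes at most one component $e=\Delta-\alpha$ of a given link, to
$$e'=e+\Lambda'^{-1}(\xi-G\Delta+\hat G\alpha/2).$$
By Lemma A.1, $\|e'\|_{\Lambda'}\le\|e\|_\Lambda+\sqrt{2\rho}+\sqrt\rho+2\rho\le\|e\|_\Lambda+1$. Initially $\mathcal E^j\le2\rho\le1$. Hence $\sqrt{\mathcal E^j}\le K+1$ throughout, and updates add at most $4K^2$ to $\mathcal E^j$ in total. By (F1), each link is repaired at most $5K^2/\eta^2$ times. At most $K-1$ earlier checks make no repair. ∎

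Generate each trajectory from its policy and initial state using an independent random seed. The *$j$-record before check $n$* lists all earlier repairs of links $j,\dots,J-1$. Each entry consists of the check number, the link, and the position of the query in its list.

**Lemma A.6.** Fix $j\in[J-1]$. Condition on $i_1,\dots,i_K$ and on the seeds of all episodes with $i_k\le j$, and denote the resulting law by $\Pr'$. Let $\mathcal C$ be an event of positive probability on which check $n$ takes place, the run is clean before it, and the $j$-record equals a fixed list. Put $\mathcal I=1+\log(1/\Pr'(\mathcal C))$. Then:

(a) The matrices $\Lambda^i$ and the queries at check $n$ are constant on $\mathcal C$.

(b) At check $n$, every copy $i>j$ satisfies $\|\mathbb E'[\Delta^i\mid\mathcal C]\|_{\Lambda^i}^2\le10^6\rho\mathcal I$.

(c) Every link $i>j$ appears at most $10^6\rho\mathcal I/\eta^2$ times in the record.

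*Proof.* **Step 1: replaying the run.** Let the *visible state* consist of all matrices $\Lambda^i$, all guesses, and $\theta^1,\dots,\theta^j$. We claim that its history up to check $n$ is constant on $\mathcal C$.

At each check, the visible state determines $\theta$ and the queries. If the record has an entry for this check, the entry determines the repair. Otherwise only links below $j$ can be repaired, and their discrepancies are visible. The vectors $v^i$ and the projections also depend only on the visible state.

Since the initial states are fixed, the visible state determines the policy, $\hat G_k$ and $\bar G_k$. If $i_k\le j$, the conditioned seed determines the trajectory. If $i_k>j$, the update of the visible state does not use the trajectory. Induction proves the claim and (a).

**Step 2: bounding the conditional bias.** Fix a copy $i>j$. The sums below run over its episodes before check $n$. Define the deterministic vectors
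$$\tilde\Delta_k=\mathbb E'[\Delta_k^i\mid\mathcal C],\qquad\tilde\zeta_k=\mathbb E'[\zeta_k\mid\mathcal C].$$
By Step 1 they satisfy (A.4). By cleanliness and convexity, $|\tilde\Delta_k|_\omega\le1$ and $\|\tilde\zeta_k\|_{\Lambda_k^{-1}}\le2\sqrt\rho$.

Let $\mathcal C_k\supseteq\mathcal C$ be the event that episode $k$ is regular and that the visible history until it is played is the one prescribed in Step 1. This event is determined before the trajectory is drawn. For deterministic vectors $g_k$ with $|g_k|_\omega\le2$, repeated use of Lemma A.3(a) gives
$$\mathbb E'\prod_k\mathbf 1_{\mathcal C_k}\exp\Big(\frac{\langle g_k,\zeta_k\rangle-\|g_k\|_{\bar G_k}^2/16}{200\rho}\Big)\le1.$$
Restricting to $\mathcal C$ and applying Jensen's inequality,
$$\sum_k\langle g_k,\tilde\zeta_k\rangle\le\frac1{16}\sum_k\|g_k\|_{\bar G_k}^2+200\rho\mathcal I.\tag{A.8}$$
Take $g_k=\Lambda_k^{-1}\tilde\zeta_k$. Since $\bar G_k\preceq\rho\Lambda_k$, we obtain
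$$\sum_k\|\tilde\zeta_k\|_{\Lambda_k^{-1}}^2\le250\rho\mathcal I.\tag{A.9}$$

**Step 3: the energy of the conditional means.** On $\mathcal C$, the repair conditions and (A.7) are linear inequalities in the errors with deterministic coefficients. They therefore hold for the conditional means, and so do (F1) and (F2).

Sum (A.5), using (A.9) and (A.8) with $g_k=\tilde\Delta_k$. The initial squared error is at most $\lambda B^2=\rho$. At check $n$ we get
$$\|\mathbb E'[\Delta^i\mid\mathcal C]\|_{\Lambda^i}^2+\frac38\sum_k\|\tilde\Delta_k\|_{\bar G_k}^2\le1200\rho\mathcal I.$$
This proves (b), and bounds the sum by $3200\rho\mathcal I$.

Now let $e_k$ be $\tilde\Delta_k$ minus one of the guesses attached to copy $i$. Sum (A.6), using (A.8) with $g_k=e_k$. The total change of $\|e\|_\Lambda^2$ caused by updates is at most
$$(400+750+41\cdot3200+6)\rho\mathcal I\le2\cdot10^5\rho\mathcal I.$$
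This applies to both ends of any link $i>j$. The energy of that link, evaluated at the conditional means, starts at most at $2\rho$. It stays nonnegative and loses at least $\eta^2$ at each repair. This proves (c). ∎

### A.3 Proof of Theorem 4.1

**Moderate models.** Let $N_Q=2SA(S+H)$. By (A.1), $n_0JN_Q\le\delta e^\ell$. There are thus at most $e^{m\ell}$ records of length $m$ with check numbers at most $n_0$.

Call a $j$-record of length $m\ge1$ *unbalanced* if some link $i>j$ appears in it more than $m/(2J)$ times. By Lemma A.6(c), a given unbalanced record occurs before a given check with a clean past with probability at most
$$\exp\Big(1-\frac{m\eta^2}{2\cdot10^6J\rho}\Big)=e^{1-5m\ell}.$$
This bound holds for every value of the conditioned variables, so it holds unconditionally. By Lemma A.5, the probability that any such event occurs is at most $Jn_0\sum_{m\ge1}e^{1-4m\ell}\le\delta$.

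Outside these events, consider any check with a clean past, and let $m_j$ be the length of its $j$-record. Then $m_{j+1}\le m_j/2$ for $j\le J-2$. Hence $m_{J-1}\le n_02^{-(J-2)}<1$, so the $(J-1)$-record is empty.

Next fix a check number and a position in the query list. Let $\mathcal C$ be the event that the past is clean, the $(J-1)$-record is empty, and the query $z$ in that position satisfies $\langle z,\Delta^J\rangle>\eta\,\omega(z)$. Apply Lemma A.6 with $j=J-1$. By part (a), the conditional mean of $\Delta^J$ satisfies the same inequality, so its $\Lambda^J$-norm exceeds $\eta$. Part (b) then gives $\Pr(\mathcal C)\le e^{1-10J\ell}\le e^{-\ell}$. The union over checks and positions has probability at most $\delta$.

We have shown that the first violation of cleanliness concerns condition 1 with probability at most $2\delta$. A first violation of condition 2 occurs in a regular episode, and so has probability at most $\delta$ by Lemma A.3(b). On the remaining event, (A.7) and Lemma A.5 prove the theorem.

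**Large models.** Here the initial states may be adaptive. An episode is regular as soon as $\|\Delta^i\|_{\Lambda^i}\le\epsilon$ for every $i$.

Fix a copy, and let sums run over its regular episodes up to any time. Assume that the event of Lemma A.3(b) holds in every regular episode; this fails with probability at most $\delta$. Lemma A.3(a) with $g=\Delta_k$ and Ville's inequality give, except with probability $e^{-4\iota}$,
$$\sum_k\langle\Delta_k,\zeta_k\rangle\le\frac1{16}\sum_k\|\Delta_k\|_{\bar G_k}^2+800\rho\iota.$$
Lemmas A.1 and A.2 give $\sum_k\operatorname{tr}(\Lambda_k^{-1}\bar G_k)\le201d\iota$. Apply Lemma C.1 to $\min\{1,\|\zeta_k\|_{\Lambda_k^{-1}}^2/(4\rho)\}$ and use Lemma A.3(c). Except with probability $e^{-4\iota}$,
$$\sum_k\|\zeta_k\|_{\Lambda_k^{-1}}^2\le2500\rho d\iota.$$
By (A.1), these exceptions have total probability at most $\delta$ over all copies.

If all earlier episodes are regular, summing (A.5) now gives $\|\Delta^i\|_{\Lambda^i}^2\le10^4\rho d\iota\le\epsilon^2$ for every $i$. By induction, every episode is regular. No checks are performed. ∎

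## Appendix B. Proofs of the Main Results in Section 5

### B.1 Proof of Theorem 5.1

Let $\mathbb E_k$ denote expectation over trajectory $k$ given the past and $s_1^k$. Let $\nu$ be the first stage with $w_h<1$, or $H+1$ if there is none. Write $\omega_h^*(x)=\omega(\psi_{V_{h+1}^*}(x))$.

Consider a regular episode and a $[0,1]$-valued $f$. Since $\hat Pf$ minimizes $c\mapsto\sum q(f-c)^2$, (A.2) gives
$$\sum_{s'}q\,(f-\hat Pf)^2\le2\mathbb Vf+u.\tag{B.1}$$
By the triangle inequality and Cauchy–Schwarz,
$$\omega(\psi_f)\le\sum_{s'}|f(s')-\hat Pf|\,\omega(s'|x)\le\sqrt{2u\mathbb Vf}+u.\tag{B.2}$$

**Lemma B.1.** In a regular episode,
$$V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\le\frac{6\langle\mu_k,u_k\rangle}{\epsilon^2}+\frac3K+4\,\mathbb E_k\sum_{h<\nu}\omega_h^*(x_h).$$

*Proof.* The vectors $\psi_{V_{h+1}}(x)$ are queries, so (5.1) and (5.2) give
$$\min\{1,r+PV_{h+1}\}\le Q_h\le r+PV_{h+1}+2\omega(\psi_{V_{h+1}}).$$
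By backward induction, $X_h=V_h-V_h^*\in[0,1]$. Put $\mathrm{gap}_h=V_h^*(s_h)-Q_h^*(x_h)$. Using the linearity of $\psi$ and (B.2) for $X_{h+1}$, we have at $x_h$
$$X_h(s_h)+\mathrm{gap}_h\le PX_{h+1}+\tfrac14\mathbb VX_{h+1}+2\omega_h^*+10u.$$
The function $\varphi(t)=t+t^2/2$ has slope in $[1,2]$ on $[0,1]$, and $P\varphi(X)=\varphi(PX)+\mathbb VX/2$. Therefore
$$\varphi(X_h(s_h))+\mathrm{gap}_h\le P\varphi(X_{h+1})+4\omega_h^*+20u.$$

Sum over $h<\nu$ and take expectations. The terminal term is at most $\frac32\Pr(\nu\le H)$. The gaps from stage $\nu$ onward have expected sum at most $\Pr(\nu\le H)$. The episode's regret, which equals $\mathbb E_k\sum_h\mathrm{gap}_h$, is thus at most
$$\tfrac52\Pr(\nu\le H)+20\langle\mu_k,u_k\rangle+4\,\mathbb E_k\sum_{h<\nu}\omega_h^*(x_h).$$
If $\nu\le H$, then either a stage of weight one made a light transition, or $\sum_hw_h\bar u(x_h)=\epsilon^2$. By (A.2) and Markov's inequality,
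$$\Pr(\nu\le H)\le(2+\epsilon^{-2})\langle\mu_k,u_k\rangle+1/K.$$
The claim follows. ∎

We next record three high-probability bounds.

*Variance.* Let $Y_k=\sum_h\mathbb VV_{h+1}^*(x_h^k)$ and $\mathcal V=\sum_k\mathbb E_kY_k$. Under any policy, $1-V_h^*(s_h)$ is a $[0,1]$-valued submartingale. Telescoping its square shows that the expected sum of conditional variances from any stage onward is at most $1$. Thus $\mathbb E_kY_k\le1$, and expanding the square gives $\mathbb E_kY_k^2\le2\mathbb E_kY_k$. By Lemma C.1, with probability at least $1-\delta$,
$$\mathcal V\le\min\{K,\ 2\mathrm{Var}_K^*+4\iota\}.\tag{B.3}$$

*Total uncertainty.* If numbers $t_k(i)\in[0,1]$ are determined before $i_k$ is drawn, Lemma C.1 gives, with probability at least $1-e^{-\iota}$,
$$\sum_{k,i}t_k(i)\le J\Big(2\sum_kt_k(i_k)+4\iota\Big).\tag{B.4}$$
Put $T(x)=\sum_k\hat\mu_k(x)u_k(x)$ and $T=\sum_xT(x)$. Taking $t_k(i)=\operatorname{tr}((\Lambda_k^i)^{-1}\hat G_k)$ and using Lemma A.1,
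$$T=O(J^2d\iota/\rho).\tag{B.5}$$

*Visit counts.* This bound is needed only when $SA\le d$. Define
$$n_k^i(x)=\hat\mu_k(x)+\sum_{l<k:\,i_l=i}\hat\mu_l(x).$$
Call $(k,x)$ *active* if $\hat\mu_k(x)\ge1/(dK)$, and in that case put $\gamma_k(x)=\sum_i4/(\rho n_k^i(x))$. For each $i$ and $x$, the sum of $\hat\mu_k(x)/n_k^i(x)$ over active pairs with $i_k=i$ is at most $1+\log(dK^2H)\le2\iota$. By (B.4) and a union bound over $x$, with probability at least $1-\delta$,
$$\sum_{k:\,(k,x)\text{ active}}\hat\mu_k(x)\gamma_k(x)=O(J^2\iota/\rho)\quad\text{for all }x.\tag{B.6}$$

Together with the event of Theorem 4.1, these bounds hold with probability at least $1-6\delta$. We work on this event. Lemma A.2 gives $\sum_k\langle\mu_k,u_k\rangle\le2T+1$.

**Lemma B.2.** The sum $W=\sum_k\mathbb E_k\sum_{h<\nu}\omega_h^*(x_h)$ satisfies
$$W=O\Big(\sqrt{\min\{d,SA\}J^2\iota\,\mathcal V/\rho}+dJ^3\iota^{3/2}/\rho\Big).$$

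*Proof.* By (B.2) and Cauchy–Schwarz, $W\le\sqrt{2(2T+1)\mathcal V}+2T+1$. This proves the claim when $d<SA$.

Now let $SA\le d$. Lemma A.2 with $f=\mathbf 1_{\{x\}}$ gives $\mu_k(x)\le2\hat\mu_k(x)+1/(dK)$. For $h<\nu$ we have $u(x_h)\le\epsilon^2$, and so $\omega_h^*(x_h)\le1$. Inactive pairs therefore contribute at most $3$ to $W$. Active pairs satisfy $\mu_k(x)\le3\hat\mu_k(x)$.

Fix an active pair $(k,x)$ and a stage $h$. Put $g=V_{h+1}^*-\hat P_kV_{h+1}^*(x)$ and $\sigma^2=\mathbb VV_{h+1}^*(x)$. By (A.2) and (B.1), $Pg^2\le4\sigma^2+2u_k$. For every episode $l$ and vector $v$, Cauchy–Schwarz and (A.2) then give
$$\langle\phi_g(x),v\rangle^2\le\big(8\sigma^2+4u_k(x)+u_l(x)\big)\,v^\top M_l(x)v.$$

Fix a copy $i$, and let $l$ range over the episodes counted in $n_k^i(x)$. Then
$$\frac\rho2\sum_l\hat\mu_l(x)M_l(x)\preceq\Lambda_k^i+\tfrac12\hat G_k\preceq2\Lambda_k^i.$$
Take square roots in the bound on $\langle\phi_g(x),v\rangle^2$, sum with weights $\hat\mu_l(x)$, and apply Cauchy–Schwarz. Maximizing over $\|v\|_{\Lambda_k^i}=1$ yields
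$$\|\phi_g(x)\|_{(\Lambda_k^i)^{-1}}^2\le\frac{4\big[n_k^i(x)(8\sigma^2+4u_k(x))+T(x)\big]}{\rho\,n_k^i(x)^2}.$$
Summing over $i$ and taking square roots,
$$\omega_h^*(x)\le\sqrt{8\gamma_k(x)\sigma^2}+u_k(x)+\gamma_k(x)\big(1+\sqrt{\rho T(x)}\big).$$

By (B.6) and Cauchy–Schwarz, the first term contributes $O(\sqrt{SAJ^2\iota\,\mathcal V/\rho})$ to $W$. The second contributes at most $2T+1$. The third contributes
$$O\Big(\frac{J^2\iota}\rho\big(SA+\sqrt{SA\,\rho T}\big)\Big)=O(dJ^3\iota^{3/2}/\rho).\qquad∎$$

Summing Lemma B.1 over episodes gives $\mathrm{Regret}(K)=O((T+1)/\epsilon^2+W)$. Insert (B.3), (B.5) and Lemma B.2. Since $J=O(\iota)$, $1/\epsilon=O(\iota)$ and $1/\rho=O(\iota^5\ell)$, this is the stated bound. Obliviousness was used only in the moderate case of Theorem 4.1, which proves the last claim. ∎

### B.2 Proof of Theorem 5.4

We embed a multi-task bandit and use the standard change-of-measure argument (see Lattimore and Szepesvári, 2020).

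**The instance.** Two states are special. The sink is absorbing and has reward $0$. The goal has reward $1$ and leads to the sink. Arrange the other $S-2$ states as a complete $A$-ary tree with deterministic transitions and zero rewards. Its root is the initial state.

The state-action pairs of the tree that are not used as edges are called *exits*. Their number is
$$N=(S-2)(A-1)+1\ge\max\{2,SA/6\}.$$
The condition on $H$ ensures that every episode takes exactly one exit, early enough to collect the reward.

Choose $m\ge1$ and $n\ge2$ with $mn\le d-1$ and $n^m\le N$. Label the exits by elements of $[n]^m$, using every label. For an unknown $b^*\in[n]^m$, an exit with label $b$ leads to the goal with probability
$$\frac12+\kappa\sum_{i=1}^m\mathbf 1\{b_i=b_i^*\},\qquad\kappa=\min\Big\{\frac18\sqrt{\frac nK},\ \frac1{4m}\Big\},$$
and to the sink otherwise.

Let $P_0$ be the kernel for $\kappa=0$, and let $z(b)\in\{0,1\}^{mn}$ concatenate the one-hot encodings of $b_1,\dots,b_m$. The first feature coordinate is $P_0(s'|x)/\sqrt2$. At an exit, the next $mn$ coordinates are $z(b)/\sqrt{2m}$ for the goal and $-z(b)/\sqrt{2m}$ for the sink. All other entries vanish. With $\theta^*=(\sqrt2,\sqrt{2m}\,\kappa z(b^*),0)$, both assumptions hold with $B=2$.

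**The regret.** Let $N_i$ count the episodes whose exit has $b_i=b_i^*$. The expected regret is $\kappa\sum_i(K-\mathbb EN_i)$. Let $\mathbb E_{-i}$ refer to the model with the $i$-th summand removed. This model does not depend on $b_i^*$. All exit probabilities lie in $[1/2,3/4]$, so its KL divergence to the true model over $K$ episodes is at most $6\kappa^2\mathbb E_{-i}N_i$. Pinsker's inequality gives
$$\mathbb EN_i\le\mathbb E_{-i}N_i+K\kappa\sqrt{3\,\mathbb E_{-i}N_i}.$$
Averaged over $b^*$, the right side is at most $K/n+K\kappa\sqrt{3K/n}\le3K/4$. Some $b^*$ therefore has expected regret at least
$$m\kappa K/4=\min\big\{\sqrt{m^2nK}/32,\ K/16\big\}.$$

**The parameters.** If $N\le d-1$, take $m=1$ and $n=N$. Then $m^2n\ge SA/6$ and $L\le\log(12d)$. If $N\ge d$, take
$$m=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\Big\lfloor\frac{\log N}{\log d}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac{d-1}m\Big\rfloor.$$
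Then $n^m\le d^m\le N$ and $m^2n\ge m(d-1)/2=\Omega(dL/\log d)$. In both cases $m^2n=\Omega(\min\{d,SA\}L/\log d)$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1.** Let $(Z_t)$ be adapted, and let $\mathbb E_{t-1}$ denote expectation given the past. If $|cZ_t|\le1$, then
$$\exp\Big(\sum_{t\le n}\big[cZ_t-c\,\mathbb E_{t-1}Z_t-c^2\mathbb E_{t-1}Z_t^2\big]\Big)$$
is a supermartingale. If $Z_t\in[0,1]$ and $b>0$, each of the following holds for all $n$ with probability at least $1-e^{-b}$:
$$\sum_{t\le n}Z_t\le2\sum_{t\le n}\mathbb E_{t-1}Z_t+b,\qquad\sum_{t\le n}\mathbb E_{t-1}Z_t\le2\sum_{t\le n}Z_t+4b.$$
The second bound needs only $Z_t\ge0$ and $\mathbb E_{t-1}Z_t^2\le2\mathbb E_{t-1}Z_t$.

*Proof.* The first claim follows from $e^y\le1+y+y^2$ for $|y|\le1$. Taking $c=1$ and applying Ville's inequality gives the first bound. For the second, $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\mathbb E_{t-1}e^{-Z_t/2}\le\exp(-\mathbb E_{t-1}Z_t/4)$. Apply Ville's inequality again. ∎

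**Lemma C.2 (Tropp, 2011, Corollary 1.3, for column vectors).** Let $Z_1,\dots,Z_n$ be martingale differences in $\mathbb R^d$ with $\|Z_t\|_2\le R$ and $\sum_t\mathbb E_{t-1}\|Z_t\|_2^2\le\sigma^2$ almost surely. For all $b>0$,
$$\Pr\Big(\Big\|\sum_tZ_t\Big\|_2\ge b\Big)\le(d+1)\exp\Big(-\frac{b^2/2}{\sigma^2+Rb/3}\Big).$$
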